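# Primal-Dual Symmetric Barriers in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megiddo showed that the logarithm is the only separable barrier or penalty function that gives a linear program and its dual the same optimality conditions. We determine what remains of this result without separability. Among closed convex functions of $N$ variables that are finite and nonconstant on the positive orthant, those with this symmetry correspond, up to constants, to the concave homogeneous means satisfying $\varphi(1/p)=1/\varphi(p)$. None is a penalty function. Invariance under permutations singles out the logarithm for $N=2$. For each $N\ge3$, however, one invariant symmetric barrier can trace any prescribed countable family of compact interior Lipschitz arcs along which both objectives improve at a positive rate, provided the variables are scaled suitably for each arc. Self-concordance with parameter $\nu$ singles out the logarithm only for $\nu=N$. For each $\nu>N$ we construct a symmetric self-concordant barrier whose path has the largest limit set that this parameter allows, on every problem with interior primal and dual solutions and nonzero objective and right-hand side.

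## §1. Introduction

A barrier function attaches a path to a linear programming problem. It also attaches one to the dual problem, and in general the two are unrelated. For the logarithm they form a single primal-dual path, since each point of one supplies the Lagrange multipliers for a point of the other. Megiddo [11, §3] asked which functions have this symmetry. He considered sums of a function of one variable and found that only the logarithm qualifies. In particular, no exterior penalty of that form is symmetric.

Several later theories also lead to the logarithm. Nesterov and Nemirovskii [12] pair a logarithmically homogeneous barrier with its conjugate, which is usually a different function. The self-scaled barriers of the orthant are weighted sums of logarithms, by the classification of Hauser and Güler [8], and its canonical barrier [9] is the unweighted sum. The work closest to ours comes from convex geometry. Protasov [13] found infinitely many self-dual *antinorms* on the orthant, described all of them in the plane, and left their classification in higher dimensions open. Makarov and Protasov [10] gave further families. Symmetric functions turn out to be negative multiples of logarithms of self-dual antinorms, so the existence of nonseparable examples is implicit in their work.

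In this paper we classify the symmetric functions in every dimension. We then use the classification to construct examples showing how far Megiddo's uniqueness and convergence theorems extend. Apart from the logarithm, we know of no earlier symmetric barrier that is invariant under all permutations of the variables. Badly behaved central paths were constructed by Gilbert, Gonzaga, and Karas [7] for nonlinear objectives and by Bolte and Pauwels [4] for general Legendre functions. In our nonconvergent examples the problem is linear and the barrier is self-concordant, with parameter arbitrarily close to the optimal one. We make no claim that any of these barriers gives a faster algorithm.

Let $N$ be the number of variables, including slacks. In Section 2 we define symmetry and show that it excludes penalty functions. In Section 3 we classify the symmetric functions by concave means. Section 4 gives a sharp bound for those invariant under permutations. In Section 5 we show that for $N\ge3$, after scaling, an invariant symmetric barrier can trace any compact interior Lipschitz arc along which both objectives improve at a positive rate. Section 6 gives an approximate version of this result for self-concordant barriers. In Section 7 we find the largest limit set that a path of a symmetric self-concordant barrier with a given parameter can have.

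## §2. On Primal-Dual Symmetry

We consider the pair of problems

$$
\text{(P)}\qquad \text{Maximize } c^Tx\quad\text{subject to } Ax+u=b,\quad x,u\ge0,
$$

$$
\text{(D)}\qquad \text{Minimize } b^Ty\quad\text{subject to } A^Ty-v=c,\quad y,v\ge0,
$$

where $A\in R^{m\times n}$. Put $N=m+n\ge2$, $z=(x,u)$, and $s=(v,y)$, so that $z_j$ and $s_j$ are complementary. We always assume that there are feasible solutions $z^0>0$ and $s^0>0$. Operations on vectors are componentwise, and $e$ is the vector of 1's. For solutions of the linear equations we have

$$
z^Ts=b^Ty-c^Tx,\qquad (z-z')^T(s-s')=0. \tag{1}
$$

Throughout, $F:R^N\to R\cup\{+\infty\}$ is a closed convex function that is finite and nonconstant on $\{z>0\}$. It need not be differentiable. We call it a *barrier* if it is infinite everywhere else. A penalty function would be finite at some points outside the nonnegative orthant. The approximate problems are

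$$
(\mathrm P_\mu)\qquad \text{Maximize } c^Tx-\mu F(z)\quad\text{subject to } Ax+u=b,
$$

$$
(\mathrm D_\mu)\qquad \text{Minimize } b^Ty+\mu F(s)\quad\text{subject to } A^Ty-v=c.
$$

A vector $y$ is a Lagrange multiplier supporting $z$ in $(\mathrm P_\mu)$ exactly when $-s\in\mu\,\partial F(z)$. We therefore call $F$ *symmetric* if

$$
-s\in\mu\,\partial F(z)\iff -z\in\mu\,\partial F(s)\qquad(z,s\in R^N,\ \mu>0). \tag{2}
$$

For separable functions this is the requirement of [11].

It is convenient to use the language of Fulkerson [6]. A *body* is a nonempty closed convex set $K\subset R^N_+$ such that $0\notin K$ and $K+R^N_+=K$. For nonempty $X\subset R^N_+$, define

$$
f_X(s)=\inf_{z\in X}z^Ts\quad(s\ge0),\qquad X^*=\{s\ge0: f_X(s)\ge1\}.
$$

The *blocker* $X^*$ is a body whenever it is nonempty. If $K$ is a body, then $f_K(s)>0$ for $s>0$, and $K^{**}=K$ by the separation theorem. We call $K$ *self-blocking* if $K^*=K$. In that case $f=f_K$ is a self-dual antinorm in the sense of [13]. Also, $z/f(z)\in K$ whenever $f(z)>0$, so

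$$
f(z)f(s)\le z^Ts\qquad(z,s\ge0). \tag{3}
$$

**Proposition 1.** *The function $F$ is symmetric if and only if there are a number $\nu>0$ and a self-blocking body $K$ such that, up to an additive constant, $F=-\nu\ln f_K$ on $R^N_+$ and $F=+\infty$ elsewhere. Both $\nu$ and $K$ are unique. Each side of (2) is then equivalent to*

$$
\text{(O)}\qquad z,s\ge0,\qquad z^Ts=f_K(z)f_K(s)=\nu\mu .
$$

*Proof.* Let $F_*(s)=\sup_z\{-z^Ts-F(z)\}$. We use two facts from [14, Theorems 23.5 and 24.9]. First, the conditions $-s\in\partial F(z)$, $-z\in\partial F_*(s)$, and $F(z)+F_*(s)+z^Ts=0$ are equivalent. Second, closed proper convex functions with the same subdifferential differ by a constant.

Suppose $F$ is symmetric. The case $\mu=1$ of (2) shows that $F_*$ and $F$ differ by a constant. Combining this case with the general one gives $\lambda\,\partial F(\lambda z)=\partial F(z)$ for $\lambda>0$. Hence $F(\lambda z)=F(z)+\gamma(\lambda)$ for some function $\gamma$. This function is convex and satisfies $\gamma(\lambda\lambda')=\gamma(\lambda)+\gamma(\lambda')$. Thus, for some $\nu\ge0$,

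$$
F(\lambda z)=F(z)-\nu\ln\lambda. \tag{4}
$$

If $s$ has a negative component, there is a $z>0$ with $z^Ts<0$, and (4) gives $F_*(s)=+\infty$. So $F$ is infinite outside $R^N_+$.

If $-s\in\partial F(z)$, then $s\ge0$ by (2) and $z^Ts=\nu$ by (4). Were $\nu=0$, every subgradient at a positive point would vanish, and $F$ would be constant on $\{z>0\}$. Therefore $\nu>0$.

Let $K=\{z:F(z)\le0\}$. Maximizing first along rays, we obtain from (4)

$$
F_*(s)=\nu\ln\nu-\nu-\nu\ln f_K(s)\qquad(s\ge0). \tag{5}
$$

Hence $F=-\nu\ln f_K+C$ for a constant $C$. Adding $t$ to $F$ multiplies $K$ by $\exp(t/\nu)$ and changes $C$ to $C+2t$. We may thus assume $C=0$, and then $K=K^*$. The number $\nu$ is determined by (4). The function $f_K$ is determined up to a positive factor, and only one multiple of $K$ is self-blocking.

Conversely, let $K=K^*$ and $F=-\nu\ln f_K$ on $R^N_+$. This function is closed and convex and satisfies (4) and (5). So $-s\in\mu\,\partial F(z)$ means that $z,s\ge0$ and

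$$
z^Ts-\nu\mu\ln\bigl(f_K(z)f_K(s)\bigr)=\nu\mu\,(1-\ln\nu\mu). \tag{6}
$$

The function $t-\nu\mu\ln t$ has its unique minimum at $t=\nu\mu$. By (3), the left-hand side of (6) is therefore always at least the right-hand side, with equality exactly when (O) holds. Since (O) is symmetric in $z$ and $s$, (2) follows. ∎

Thus Megiddo's exclusion of penalty functions does not depend on separability. We call $\nu$ the *parameter* of $F$ and normalize $F=-\nu\ln f_K$. His duality theorem extends as well.

**Proposition 2.** *Let $F$ be symmetric and $\mu>0$. Both $(\mathrm P_\mu)$ and $(\mathrm D_\mu)$ have optimal solutions. The pairs of optimal solutions are exactly the feasible pairs satisfying* (O).

*Proof.* By (1), the objective of $(\mathrm P_\mu)$ equals $-z^Ts^0+\nu\mu\ln f_K(z)$ plus a constant. Since $f_K$ grows at most linearly, the maximum is attained. A multiplier exists because $F$ is finite near $z^0$ [14, Theorem 28.2]. So some feasible pair satisfies (O). The difference of the two objectives is the left-hand side of (6), and it attains its lower bound exactly at such pairs. ∎

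We call the set of these pairs, for $\mu>0$, the *path* of $F$. Its points with a given gap $z^Ts$ depend only on $K$.

## §3. Concave Means

The equation $K^*=K$ is hard to solve directly, so we look for a description of bodies in which taking the blocker is a simple operation. For $p>0$ put

$$
\varphi_K(p)=\min_{z\in K}\ \sum_jp_jz_j^2,
$$

and let $z(p)$ be the unique minimizer. For a positive function $\varphi$ on $\{p>0\}$, write $\varphi^\dagger(p)=1/\varphi(1/p)$. Let $\mathcal M$ be the set of positive functions $\varphi$, homogeneous of degree one, for which both $\varphi$ and $\varphi^\dagger$ are concave.

The identity $\varphi_{K^*}=\varphi_K^\dagger$ below is the reciprocity law for extremal length; see Duffin [5] and Albin et al. [1]. What we need in addition is its converse, that every member of $\mathcal M$ comes from a body.

**Theorem 1.** *The map $K\mapsto\varphi_K$ is an order-reversing bijection from the bodies onto $\mathcal M$, and $\varphi_{K^*}=\varphi_K^\dagger$. Its inverse is given by*

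$$
K=\{z\ge0:\ q^Tz^2\ge\varphi(q)\ \text{ for all } q>0\}. \tag{7}
$$

*Proof.* The function $\varphi_K$ is positive and homogeneous, and it is concave because it is a minimum of linear functions. The optimality condition at $z(p)$ says that

$$
s(p)=p\,z(p)/\varphi_K(p)
$$

belongs to $K^*$. It satisfies $\sum_js_j(p)^2/p_j=1/\varphi_K(p)$. For every $s\in K^*$, the Cauchy–Schwarz inequality gives

$$
1\le\bigl(z(p)^Ts\bigr)^2\le\varphi_K(p)\sum_js_j^2/p_j .
$$

Hence $\varphi_{K^*}(1/p)=1/\varphi_K(p)$, and in particular $\varphi_K\in\mathcal M$.

Now let $\varphi\in\mathcal M$. Denote the right-hand side of (7) by $Z$, and the corresponding set for $\varphi^\dagger$ by $S$. For $z\in Z$ and $s\in S$,

$$
\Bigl(\sum_jq_jz_j^2\Bigr)\Bigl(\sum_js_j^2/q_j\Bigr)\ge\varphi(q)\varphi^\dagger(1/q)=1\qquad(q>0).
$$

Take $q=(s+\varepsilon e)/(z+\varepsilon e)$. Each factor on the left is then at most $(z+\varepsilon e)^T(s+\varepsilon e)$. Letting $\varepsilon$ tend to zero gives $z^Ts\ge1$. Thus $Z\subset S^*$.

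Let $a$ be a supergradient of $\varphi$ at $p$. By homogeneity, $a^Tp=\varphi(p)$ and $a^Tq\ge\varphi(q)>0$ for all $q>0$. So $a\ge0$, and $z=\sqrt a$ is a point of $Z$ with $p^Tz^2=\varphi(p)$. In the same way, there is an $s\in S$ with $\sum_js_j^2/p_j=1/\varphi(p)$. By Cauchy–Schwarz with this $s$, every $z'\in S^*$ satisfies $p^T(z')^2\ge\varphi(p)$. Since $p$ is arbitrary, $S^*\subset Z$. Therefore $Z=S^*$ is a body, and $\varphi_Z=\varphi$.

Finally, if $\varphi=\varphi_K$, then $K\subset Z$ and $K^*\subset S$. Hence $Z=S^*\subset K^{**}=K$, which proves (7). The definition and (7) show that the map and its inverse both reverse order. ∎

We call $\varphi$ a *reciprocal mean* if it is positive, concave, homogeneous of degree one, and satisfies $\varphi(1/p)=1/\varphi(p)$. Such a function is nondecreasing and has $\varphi(e)=1$, so its value lies between the smallest and the largest of its arguments.

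**Corollary 1.** *The self-blocking bodies, and hence the symmetric functions with a given parameter $\nu$, correspond one-to-one to the reciprocal means. Every reciprocal mean is differentiable. For positive $z$ and $s$, the system* (O) *is equivalent to*

$$
z_js_j=\nu\mu\,\frac{p_j}{\varphi(p)}\frac{\partial\varphi}{\partial p_j}(p)\qquad(j=1,\dots,N),\qquad p=s/z. \tag{8}
$$

*Proof.* The first assertion follows from Theorem 1 and Proposition 1. The square root of any supergradient at $p$ was shown above to be a minimizer, so it equals $z(p)$. The supergradient is thus unique, and $\nabla\varphi(p)=z(p)^2$.

If (O) holds, then $z/f_K(z)$ minimizes over $K$ the linear function with coefficient vector $s=pz$. This is the optimality condition for $z(p)$. So $zs=pz^2$ is proportional to $p\,\nabla\varphi(p)$, and $z^Ts=\nu\mu$ gives (8).

Conversely, (8) gives $z=\lambda z(p)$ and $s=\lambda\varphi(p)s(p)$, where $\lambda^2\varphi(p)=\nu\mu$. Both $z(p)$ and $s(p)$ lie in $K$. Hence $f_K(z)f_K(s)\ge\nu\mu=z^Ts$, and (3) gives equality. ∎

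The weighted geometric mean $\prod_jp_j^{w_j/\nu}$, where $w>0$ and $e^Tw=\nu$, gives Megiddo's equations $z_js_j=\mu w_j$. In general the weights depend on the ratios $s_j/z_j$.

A geometric mean of positive concave functions is concave. So $\sqrt{\varphi\varphi^\dagger}$ is a reciprocal mean for every $\varphi\in\mathcal M$. This yields the following extension principle. Averaging a function with its dual has been used in a similar way to extend monotone operators [3].

**Proposition 3.** *Let $X\subset R^N_+$ be nonempty, and suppose $z^Tz'\ge1$ for all $z,z'\in X$. Then $X$ lies in a self-blocking body that is preserved by every permutation of coordinates preserving $X$.*

*Proof.* Since $X\subset X^*$, the sets $X^*$ and $K_0=X^{**}$ are bodies, and $X\subset K_0\subset X^*=K_0^*$. For $\varphi=\varphi_{K_0}$ this gives $\varphi\ge\varphi^\dagger$, and so $\varphi\ge\sqrt{\varphi\varphi^\dagger}$. The body of the mean $\sqrt{\varphi\varphi^\dagger}$ is self-blocking and contains $K_0$. Every step commutes with permutations. ∎

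## §4. Invariance Under Permutations

The functions considered in [11] treat all variables alike. We call $F$ *invariant* if it is unchanged by every permutation of its arguments. By uniqueness, this is equivalent to invariance of $K$, and also of $\varphi$. For $z\ge0$ with ordered components $z_{(1)}\le\dots\le z_{(N)}$, let

$$
\rho(z)=\frac1N\sum_jz_{(j)}z_{(N+1-j)} .
$$

**Theorem 2.**

(i) *For $N=2$, the only invariant symmetric functions are the positive multiples of the logarithmic barrier, up to additive constants. For every $N\ge3$ there are other invariant symmetric barriers.*

(ii) *For each $z\ge0$, the least value of $F(z)-F(e)$ over the invariant symmetric functions with parameter $\nu$ is $-(\nu/2)\ln\rho(z)$.*

(iii) *Every invariant symmetric function is infinite wherever at least $N/2$ components vanish. There is one that is finite at all other points of $R^N_+$.*

*Proof.* (i) For $N=2$, homogeneity, invariance, and reciprocity give

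$$
\varphi(p_1,p_2)=p_1p_2\,\varphi(1/p_2,1/p_1)=p_1p_2/\varphi(p_1,p_2).
$$

So $\varphi$ is the geometric mean. For $N\ge3$ take

$$
\varphi(p)=\Bigl(\sum_jp_j\Big/\sum_jp_j^{-1}\Bigr)^{1/2}.
$$

This is the geometric mean of the arithmetic and harmonic means, so it is concave, and it is clearly reciprocal. When one argument $t$ tends to infinity, it grows like $t^{1/2}$ rather than $t^{1/N}$. By (7), this growth also shows that no point of $K$ has a zero component. Thus $F$ is a barrier.

(ii) The point $z(e)$ is invariant and has norm one, so $e/\sqrt N\in K$. Together with (3), this gives $f_K(e)=\sqrt N$. By the rearrangement inequality, $N\rho(z)$ is the least inner product of $z$ with a permutation of itself. Hence (3) gives $f_K(z)^2\le N\rho(z)$, which is the asserted lower bound. If $\rho(z)>0$, apply Proposition 3 to the permutations of $z/\sqrt{N\rho(z)}$. The resulting body attains the bound.

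(iii) If at least $N/2$ components vanish, then $\rho(z)=0$. For the second assertion, apply Proposition 3 to the 0–1 vectors with more than $N/2$ ones. ∎

The case $N=2$ belongs to the planar theory of [13] and is included for comparison. For the barrier in (i), the equations of the path are still rational:

$$
z_js_j=\frac{\nu\mu}{2}\left(\frac{s_j/z_j}{\sum_is_i/z_i}+\frac{z_j/s_j}{\sum_iz_i/s_i}\right).
$$

## §5. On the Shapes of the Paths

Along a barrier path, neither linear objective deteriorates as $\mu$ decreases. We now show that for $N\ge3$ symmetry and invariance impose almost no further restriction on compact parts of a path.

Fix $\nu>0$. An *arc* of a problem is a Lipschitz map $\mu\mapsto(z(\mu),s(\mu))$ from a compact interval $[\mu_1,\mu_0]\subset(0,\infty)$ to the positive feasible pairs, with the following two properties. First, $z(\mu)^Ts(\mu)=\nu\mu$, which only fixes the parametrization. Second, for some $\kappa>0$ and all $\mu<\mu'$,

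$$
c^Tx(\mu)-c^Tx(\mu')\ge\kappa(\mu'-\mu),\qquad b^Ty(\mu')-b^Ty(\mu)\ge\kappa(\mu'-\mu).
$$

A *scaling* replaces $(z,s)$ by $(\Lambda z,\Lambda^{-1}s)$, where $\Lambda$ is a positive diagonal matrix. It amounts to scaling the rows and columns of the problem. Some scaling has to be allowed in what follows, because the subgradient inequality forces $(z_i-z_j)(s_i-s_j)\le0$ on the path of an invariant function.

**Theorem 3.** *Let $N\ge3$, and let countably many arcs be given, each belonging to some problem with $m+n=N$. There is a single invariant symmetric barrier with parameter $\nu$ that has the following property. For each of the arcs there is a scaling $\Lambda$ such that, for every $\mu$ in its interval, $\Lambda z(\mu)$ and $\Lambda^{-1}s(\mu)$ are the unique optimal solutions of the scaled problems $(\mathrm P_\mu)$ and $(\mathrm D_\mu)$.*

*Proof.* We first normalize a single arc. Let $V$ be the optimal value, $\alpha(\mu)=V-c^Tx(\mu)$, and $\beta(\mu)=b^Ty(\mu)-V$. By (1), $z(\mu)^Ts(\mu')=\alpha(\mu)+\beta(\mu')$. Define

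$$
a(\mu)=\exp\Bigl(-\int_{\mu_1}^{\mu}\frac{\dot\alpha(t)}{\nu t}\,dt\Bigr),\qquad
\zeta(\mu)=a(\mu)z(\mu),\qquad
\sigma(\mu)=\frac{s(\mu)}{\nu\mu\,a(\mu)} .
$$

Then $\zeta(\mu)^T\sigma(\mu)=1$. For fixed $\mu'$ and almost every $\mu$,

$$
\frac{d}{d\mu}\ln\bigl(\zeta(\mu)^T\sigma(\mu')\bigr)
=\frac{\dot\alpha(\mu)\,\bigl(\beta(\mu)-\beta(\mu')\bigr)}{\nu\mu\,\bigl(\alpha(\mu)+\beta(\mu')\bigr)} .
$$

The denominator is positive and at most $(\nu\mu_0)^2$. Integrating from $\mu'$, we obtain

$$
\zeta(\mu)^T\sigma(\mu')\ge1+\gamma(\mu-\mu')^2,\qquad \gamma=\frac{\kappa^2}{2(\nu\mu_0)^2}. \tag{9}
$$

Next we thicken the two curves, which will give uniqueness. Let $L$ be a Lipschitz constant for $\zeta$ and $\sigma$, and put $C=2L^2/\gamma+1$. Let

$$
Z=\{(1+C\|h\|^2)\zeta(\mu)+h:\ h\perp\sigma(\mu),\ \|h\|\le r,\ \mu_1\le\mu\le\mu_0\},
$$

$$
S=\{(1+C\|g\|^2)\sigma(\mu)+g:\ g\perp\zeta(\mu),\ \|g\|\le r,\ \mu_1\le\mu\le\mu_0\}.
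$$

Choose $r>0$ so small that $Cr^2\le1$ and these compact sets consist of positive vectors.

Take a point of $Z$ given by $(\mu,h)$ and a point of $S$ given by $(\mu',g)$, and put $\delta=|\mu-\mu'|$. By orthogonality, $|\zeta(\mu)^Tg|\le L\delta\|g\|$ and $|h^T\sigma(\mu')|\le L\delta\|h\|$. By (9), the inner product of the two points is at least

$$
1+\gamma\delta^2+C\|h\|^2+C\|g\|^2-2L\delta(\|h\|+\|g\|)-\|h\|\,\|g\|\ \ge\ 1. \tag{10}
$$

The last inequality follows from $2L\delta t\le\gamma\delta^2/2+2L^2t^2/\gamma$.

We now move the arcs far apart. List them in an infinite sequence, with repetitions if necessary, and let $Z_i,S_i$ be the sets for the $i$th arc. Choose $2\le M_1\le M_2\le\cdots$ so that all components of the points of $Z_i\cup S_i$ lie in $[1/M_i,M_i]$. Put $\lambda_0=1$ and

$$
\lambda_i=M_i^2\lambda_{i-1},\qquad
\tau=(N,-1,-2,\dots,-(N-1)),\qquad
\Lambda_i=\mathrm{Diag}(\lambda_i^{\tau_1},\dots,\lambda_i^{\tau_N}).
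$$

Let $X$ consist of all permutations of the points of the sets $\Lambda_iZ_i$ and $\Lambda_i^{-1}S_i$. We claim that any two points of $X$ have inner product at least one.

For points coming from arcs $i$ and $l$, the inner product is at least

$$
\frac1{M_iM_l}\sum_j\lambda_i^{\pm\tau_j}\lambda_l^{\pm\tau_{\pi(j)}}
$$

for some permutation $\pi$. The sign is plus for a point from a set $Z$ and minus for a point from a set $S$. It suffices to find one term of the sum that is at least $M_{\max(i,l)}^2$.

(a) *Signs $(+,+)$.* We may assume $i\ge l$. The term $j=1$ is at least $\lambda_i^N\lambda_l^{-(N-1)}\ge\lambda_i$.

(b) *Signs $(-,-)$.* Since $N\ge3$, there is a $j$ with $j\ne1$ and $\pi(j)\ne1$. Its term is at least $\lambda_i\lambda_l$.

(c) *Signs $(+,-)$ and $i\ne l$.* If $i>l$, the term $j=1$ is at least $(\lambda_i/\lambda_l)^N$. If $i<l$, the term with $\pi(j)=N$ is at least $(\lambda_l/\lambda_i)^{N-1}$.

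(d) *Signs $(+,-)$ and $i=l$.* If $\pi$ is not the identity, some $j$ has $\pi(j)>j$, and its term is at least $\lambda_i$. If $\pi$ is the identity, the scalings cancel and we use (10) instead.

This proves the claim. By Proposition 3, $X$ lies in an invariant self-blocking body $K$. Let $F=-\nu\ln f_K$.

All components of a point of $\Lambda_iZ_i$ except the first are at most $M_i/\lambda_i$, which tends to zero. A vector with a zero component therefore has inner product less than one with some point of $X$, so it is not in $K^*=K$. Thus $F$ is a barrier.

Finally, fix an arc and a value of $\mu$, and drop them from the notation. The points $\Lambda\zeta$ and $\Lambda^{-1}\sigma$ lie in $K$ and have inner product one. By (3), $f_K$ equals one at both. Hence $(\Lambda z,\Lambda^{-1}s)$ satisfies (O) and is optimal.

Let $s'$ be any optimal solution of the scaled problem $(\mathrm D_\mu)$. By Proposition 2, $(\Lambda z,s')$ satisfies (O). So $\sigma'=s'/f_K(s')$ lies in $K$ and has inner product one with $\Lambda\zeta$. Its inner product with each point of $\Lambda Z$ is at least one, whence

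$$
h^T\Lambda\sigma'\ge-C\|h\|^2\qquad(h\perp\sigma,\ \|h\|\le r).
$$

It follows that $\Lambda\sigma'$ is parallel to $\sigma$. The value of the gap then gives $s'=\Lambda^{-1}s$. The same argument with $S$ proves primal uniqueness. ∎

For example, one barrier serves for all polygonal arcs with rational vertices in all rational problems with $m+n=N$. On a fixed problem, the choice of units then decides which of these arcs its path follows.

Dependence on units is unavoidable for any barrier other than a weighted logarithm. Suppose the relation $-s\in\partial F(z)$ is preserved by all scalings. If $-w\in\partial F(e)$, then $-w/z\in\partial F(z)$ for every $z>0$. Hence $F=-\sum_jw_j\ln z_j$ up to a constant.

## §6. Differential Properties of the Barriers

We have not shown that the barrier of Theorem 3 is smooth. To obtain smooth barriers we pass to logarithmic coordinates and put $H(d)=\nu\ln\varphi(\exp d)$. Reciprocity and homogeneity become linear conditions,

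$$
H(-d)=-H(d),\qquad H(d+te)=H(d)+\nu t, \tag{11}
$$

and (8) becomes

$$
zs=\mu\,\nabla H\bigl(\ln(s/z)\bigr). \tag{12}
$$

For smooth $H$, write $w=\nabla H$, $W=\mathrm{Diag}(w)$, and $E=W^{-1/2}(\nabla^2H)W^{-1/2}$. We call $(\nabla H,\nabla^2H,\nabla^3H)$ the *jet* of $H$.

**Proposition 4.** *Let $H$ be a $C^\infty$ function satisfying (11). Suppose $w$ stays in a compact set of positive vectors and $\|E\|<1$ everywhere. Then $H$ defines a reciprocal mean, and the corresponding $F$ is a $C^\infty$ barrier. The map $d\mapsto z=\sqrt{w\exp(-d)}$ is a diffeomorphism onto $\{z>0\}$. At this point $z$, the forms*

$$
h\mapsto F''(z)[zh,zh],\qquad h\mapsto F'''(z)[zh,zh,zh]
$$

*depend only on the jet at $d$, and do so continuously. The first has the positive definite matrix $W^{1/2}(I+E)(I-E)^{-1}W^{1/2}$.*

*Proof.* The Hessian of $H(\ln p)$ is congruent to $\nabla^2H-W$, which is negative definite. So $\varphi$ has convex upper level sets. Being positive and homogeneous of degree one, it is concave.

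Put $s=\sqrt{w\exp d}$. By (12), $-s\in\partial F(z)$. The Jacobian matrices of $\ln z$ and $\ln s$ with respect to $d$ are

$$
\tfrac12W^{-1/2}(E-I)W^{1/2}\qquad\text{and}\qquad\tfrac12W^{-1/2}(E+I)W^{1/2}.
$$

The first is nonsingular. The map $d\mapsto\ln z$ is also proper, because $\ln w$ is bounded. It is therefore a covering map of $R^N$, and hence a diffeomorphism.

Thus $F$ has a smooth selection of subgradients on $\{z>0\}$, so it is smooth there and $\nabla F(z)=-s$. The assertions about the two forms follow from the chain rule. Finally, $-z_j\,\partial F/\partial z_j=w_j\ge w_{\min}>0$. For $0<z\le Me$ this gives $F(z)\ge F(Me)+w_{\min}\sum_j\ln(M/z_j)$, so $F$ is a barrier. ∎

For these barriers the path has exactly one point for each $\mu$, and it is smooth in $\mu$ by the implicit function theorem.

A $C^3$ barrier is *self-concordant* if $|F'''[h,h,h]|\le2F''[h,h]^{3/2}$ at every positive point and for every $h$. In view of (4), $\nu$ is then its parameter in the sense of [12].

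**Theorem 4.** *Let $N\ge3$, and let an arc and a number $\varepsilon>0$ be given. There are a scaling and an invariant symmetric self-concordant barrier whose path, in the original units, is within $\varepsilon$ of the arc at every value of the gap that occurs on the arc. The parameter of the barrier may depend on the arc and on $\varepsilon$.*

*Proof.* Take the scaling, the body $K$, and the mean $\varphi$ from Theorem 3. Put $H_0(d)=\ln\varphi(\exp d)$. Its gradient is nonnegative with sum one. For $0<\eta<1$, let $G_\eta$ be the convolution of $H_0$ with a smooth radial probability density supported in the ball of radius $\eta$. Define

$$
H_\eta(d)=(1-\eta)G_\eta(d)+\frac{\eta}{N}\,e^Td .
$$

This function is invariant, satisfies (11) with parameter one, and has a bounded jet.

The function $G_\eta(\ln p)$ is an average of concave functions. So $\nabla^2G_\eta\preceq\mathrm{Diag}(\nabla G_\eta)$, and by oddness the same bound holds for $-\nabla^2G_\eta$. For $H_\eta$ it follows that $\eta/N\le w_j\le1$ and $\|E\|\le1-\eta/N$. Proposition 4 gives a barrier whose first form is uniformly positive definite and whose second form is uniformly bounded. A sufficiently large multiple of it is self-concordant, and has the same body $K_\eta$.

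It remains to let $\eta$ tend to zero. Take points $(z_\eta,s_\eta)$ on the paths of the scaled problem, with gaps in the range of the arc. They are bounded, because (1) gives

$$
z^Ts^0+s^Tz^0=z^Ts+(z^0)^Ts^0. \tag{13}
$$

The numbers $f_{K_\eta}(z_\eta)$ and $f_{K_\eta}(s_\eta)$ are bounded by (3), and their product is the gap. Along a subsequence, let the points converge to $(z,s)$ and the numbers to $t,t'>0$.

The means converge pointwise to $\varphi$, so (7) gives $z/t\in K$ and $s/t'\in K$. Hence $f_K(z)f_K(s)\ge tt'=z^Ts$, and $(z,s)$ lies on the path of $K$. By Theorem 3 it is the point of the scaled arc with that gap. Since this applies to every such sequence, the convergence is uniform. ∎

We can also keep the parameter close to $N$. At a jet $(w,0,0)$ the two forms are those of the weighted logarithm, namely $\sum_jw_jh_j^2$ and $-2\sum_jw_jh_j^3$. If $w>e$, they satisfy the self-concordance inequality strictly for $h\ne0$. By continuity, there is an open set $\mathcal U$ of jets, containing all $(w,0,0)$ with $w>e$, on which $w>e$, $\|E\|<1$, and the inequality holds. Since (11) implies $e^Tw=\nu$, Proposition 4 gives the following.

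**Corollary 2.** *A $C^\infty$ function satisfying (11), all of whose jets lie in $\mathcal U$, defines a symmetric self-concordant barrier with parameter $\nu$.*

For any $\nu>N$ and sufficiently small $\delta>0$, this applies to the invariant function

$$
H(d)=\frac\nu N\,e^Td+\delta\sum_j\sin(e^Td-Nd_j). \tag{14}
$$

At $d=(t,0,\dots,0)$ the sum of sines is $(N-1)\sin t-\sin\bigl((N-1)t\bigr)$. For $N\ge3$ this is not identically zero, so the barrier is not logarithmic.

## §7. Behavior Near the Optimal Set

Megiddo proved that logarithmic paths converge to strictly complementary optimal pairs [11, Propositions 8.2 and 8.3]. Let $B$ be the set of indices $j$ with $z_j>0$ in such a pair. By (1), every optimal pair has $z_j=0$ for $j\notin B$ and $s_j=0$ for $j\in B$. By (13), the set of optimal pairs is bounded. For $w>0$, let $\Gamma(w)$ be the unique optimal pair that maximizes

$$
\sum_{j\in B}w_j\ln z_j+\sum_{j\notin B}w_j\ln s_j .
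$$

Also let $\Delta_\nu=\{w\ge e:\ e^Tw=\nu\}$.

The next proposition adapts standard arguments. In particular, paths of self-concordant barriers are known to lie in wide neighborhoods of the logarithmic path; see [2].

**Proposition 5.** *Let $F$ be a symmetric self-concordant barrier with parameter $\nu$.*

(i) *At every $z>0$, the vector $-z\nabla F(z)$ lies in $\Delta_\nu$. Thus $\nu\ge N$, and equality holds only for the logarithmic barrier.*

(ii) *If $\mu\to0$ and $zs/\mu\to w$ along a sequence of points of a path, then $(z,s)\to\Gamma(w)$. Hence all limit points of the path as $\mu\to0$ lie in $\Gamma(\Delta_\nu)$.*

*Proof.* (i) Let $g(t)$ be the value of $F$ when $z_j$ is multiplied by $t>0$. The open unit ellipsoid of the Hessian at any point lies in the domain [12, Theorem 2.1.1], so $g''(t)\ge t^{-2}$. Since $f_K$ is nondecreasing, $g'\le0$. Therefore

$$
-g'(1)\ge\int_1^\infty t^{-2}\,dt=1 .
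$$

The components of $-z\nabla F(z)$ sum to $\nu$ by (4). If $\nu=N$, it follows that $\nabla F(z)=-1/z$.

(ii) By (i), $zs/\mu$ stays in the compact set $\Delta_\nu$. The sequence of points is bounded by (13), and each of its limit points is optimal. Let $(\bar z,\bar s)$ be any strictly complementary optimal pair. From (1) we get $\bar z^Ts+z^T\bar s=\nu\mu$, that is,

$$
\sum_{j\in B}\frac{z_js_j}{\mu}\,\frac{\bar z_j}{z_j}+\sum_{j\notin B}\frac{z_js_j}{\mu}\,\frac{\bar s_j}{s_j}=\nu .
$$

Thus a limit point $(z,s)$ is strictly complementary and satisfies this equation with $w_j$ in place of $z_js_j/\mu$. Since $\ln t\le t-1$,

$$
\sum_{j\in B}w_j\ln(\bar z_j/z_j)+\sum_{j\notin B}w_j\ln(\bar s_j/s_j)\le0 .
$$

So the limit point is $\Gamma(w)$. ∎

Strict complementarity therefore survives for self-concordant barriers. Convergence does not, and the inclusion in (ii) is best possible.

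**Theorem 5.** *For every $N\ge2$ and $\nu>N$ there is a symmetric $C^\infty$ self-concordant barrier with parameter $\nu$ that has the following property. On every problem with $m+n=N$, interior primal and dual solutions, $b\ne0$, and $c\ne0$, the set of limit points of its path is exactly $\Gamma(\Delta_\nu)$. On these problems the path converges if and only if both optimal solutions are unique.*

*Proof.* Choose vectors $w^1,w^2,\ldots>e$ in $\Delta_\nu$ so that every tail of the sequence is dense in $\Delta_\nu$. Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals 0 near 0 and equals 1 near 1. For numbers $T_i\ge1$ to be chosen, put $t_1=1$ and $t_{i+1}=t_i+T_i+1$. Define $\omega(t)=w^1$ for $t\le1$, and

$$
\omega(t)=
\begin{cases}
w^i, & t_i-1\le t\le t_i,\\[2pt]
w^i+\chi\bigl((t-t_i)/T_i\bigr)(w^{i+1}-w^i), & t_i\le t\le t_i+T_i .
\end{cases}
$$

Let $\bar d=d-(e^Td/N)e$ and $r=\|\bar d\|$, and set

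$$
H(d)=\frac\nu N\,e^Td+\omega(\ln r)^T\bar d .
$$

This function is linear for $r\le1$, is smooth everywhere, and satisfies (11). Where $\omega$ is locally equal to $w^i$, the jet is $(w^i,0,0)$.

For $t_i\le\ln r\le t_i+T_i$, the jet differs from $(\omega(\ln r),0,0)$ only by terms containing a derivative of $\omega$. In the derivative of order $k=1,2,3$, these terms are bounded by $Cr^{1-k}/T_i\le C/T_i$, where $C$ depends only on $N$, $\nu$, and $\chi$. The segment from $w^i$ to $w^{i+1}$ is compact, so these jets lie in $\mathcal U$ when $T_i$ is large enough. Corollary 2 now gives the barrier.

Consider a problem as in the statement. Since $b\ne0$ and $c\ne0$, both $B$ and its complement are nonempty. All limit points of the path are strictly complementary. Hence $d_j=\ln(s_j/z_j)$ tends to $-\infty$ for $j\in B$ and to $+\infty$ otherwise. So $r$ tends to infinity continuously along the path.

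There are therefore values $\mu_i\to0$ at which $t_i-1<\ln r<t_i$, for all large $i$. At these values (12) gives $zs=\mu_iw^i$. By Proposition 5, the set of limit points is $\Gamma(\Delta_\nu)$.

Suppose this set is a single pair $(z,s)$, and let $(\bar z,\bar s)$ be any optimal pair. The pair $(z,s)$ lies in the relative interior of the optimal set, so the optimality condition for $\Gamma(w)$ gives

$$
\sum_{j\in B}w_j(\bar z_j/z_j-1)+\sum_{j\notin B}w_j(\bar s_j/s_j-1)=0\qquad(w\in\Delta_\nu).
$$

Since $\Delta_\nu$ spans $R^N$, we obtain $(\bar z,\bar s)=(z,s)$. ∎

The barrier of Theorem 5 is not invariant. However, invariance does not restore convergence.

**Proposition 6.** *Let $N=3$, $\nu>3$, and let $\delta>0$ be sufficiently small. The path of the invariant symmetric self-concordant barrier defined by (14) does not converge on the problem*

$$
\text{Maximize } -x_2\quad\text{subject to } 2x_1\le1,\quad x_1,x_2\ge0 .
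$$

*Proof.* Here $z=(x_1,x_2,1-2x_1)$, $s=(2y,1,y)$, and $B=\{1,3\}$. Suppose the path converges. Then $w_1/w_3=2z_1/z_3$ tends to some $\lambda>0$, and $d_1-d_3=\ln(2z_3/z_1)$ tends to $\theta=\ln(4/\lambda)$. Meanwhile $t=d_2-d_3$ tends continuously to infinity.

By (14), the weights are periodic functions of $t$ and $d_1-d_3$. Passing to the limit along each residue of $t$ modulo $2\pi$, we find that $w_1=\lambda w_3$ holds identically in $t$ when $d_1-d_3=\theta$. Both weights have average $\nu/3$ over a period, so $\lambda=1$. Hence

$$
0=w_1-w_3=3\delta\bigl(\cos(t+\theta)-\cos(t-2\theta)\bigr)\qquad\text{for all } t .
$$

This requires $3\theta$ to be a multiple of $2\pi$. But $3\theta=3\ln4$ lies strictly between $0$ and $2\pi$. ∎
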